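# Sharp bounds on the number of belief-forming regimes over signed social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-topic belief formation model of Bizyaeva, Franci and Leonard, three shared dissonance gains decide which eigenvalues of the communication and belief system graphs shape the beliefs that emerge when neutrality loses stability. Their analysis identifies two such choices, or regimes. We determine how many there can be. With $N_a\ge4$ agents, $N_o\ge4$ topics and positive gains, there are at most $N_aN_o/4$ regimes. Signed graphs of bounded degree attain this bound exactly for all large $N_a,N_o\equiv\pm2\pmod{12}$. On these graphs every regime supports its own stable oscillation, provided that the saturations are odd, the same-topic saturation has negative third derivative at zero, and self-appraisal is large enough. We prove a monotonicity law by which varying a single gain meets at most $(N_a+N_o)/2$ regimes. In contrast, on suitable graphs of growing degree, a straight line that trades social against personal dissonance meets $\Omega(N_aN_o)$ regimes. Finally, the two known regimes are the only ones for every communication graph if and only if the belief system has real spectrum.

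## I. Introduction

A group that forms beliefs on related topics is shaped by two networks. One records who listens to whom, and the other records how the topics constrain each other. In a society or a robot team, these networks may be hard to change, while the attention paid to each source of disagreement can change quickly. It is therefore natural to ask how many different collective outcomes a fixed group can reach by adjusting only a few shared gains.

Bizyaeva, Franci and Leonard [1], building on [2], [3], give a model in which this question is precise. Beliefs form at a bifurcation of the neutral state. Their pattern is set by a *principal pair* of eigenvalues, one from each network, and three dissonance gains select the pair. Propositions IV.4 and IV.5 of [1] treat two limits. Weak external dissonance selects the leading eigenvalues of the two graphs, and strong external dissonance selects the leading eigenvalues of their product. These two outcomes are described there as typical, and the psychological interpretation of the model rests on them. Intermediate gains are not classified.

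Mode selection has been studied in other networks. A coupling phase can select among synchronization patterns [4], and complex hopping terms can select modes on directed graphs [5]. Stewart [6] shows that the Hopf modes of a ring can lose stability in any order when its long-range couplings are free. In [1], by contrast, the edge weights are fixed at $\pm1$, and selection depends on two real ratios however large the network is. Recent analyses of related opinion models concern large networks [7] and constraints [8]. We know of no earlier nontrivial bound on the number of principal pairs that the gains can select.

Our contributions are as follows.

1. For $N_a,N_o\ge4$ there are at most $N_aN_o/4$ regimes. We attain this number on bounded-degree graphs of all large sizes congruent to $\pm2$ modulo 12. For odd saturations with $S_1'''(0)<0$ and large self-appraisal, each regime supports a stable limit cycle.
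2. Selection is monotone in each gain. A monotone path of gains meets at most $(N_a+N_o)/2$ regimes, which is sharp to within one for the sizes above. A non-monotone straight line can meet $\Omega(N_aN_o)$.
3. We characterize the belief systems for which the two regimes of [1] are always the only ones. We also show that, for one family of belief systems studied in [1] and any fixed positive gains, almost every large communication graph lies in neither.

Section II gives background and Section III states the model. Section IV proves upper bounds, and Section V constructs the extremal graphs. Sections VI and VII treat lines of gains and random graphs. Section VIII concludes. All proofs are in the Appendix.

## II. Background

### A. Notation and mathematical preliminaries

We write $\sigma(A)$ for the spectrum of $A$, and $\otimes$, $\odot$, $\oplus$ for the Kronecker product, entrywise product and direct sum. For complex numbers, $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. We use the following published results.

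**Proposition II.1** (Hopf criterion [9, Secs. 3.5, 5.4]). *Let $\dot Z=f(Z,u)$ be smooth and odd in $Z$. Suppose that at $u=u^*$ the Jacobian at the origin has a simple pair of nonzero imaginary eigenvalues crossing to the right with nonzero speed, and that all other eigenvalues have negative real part. Let $v$ and $\ell^T$ be right and left eigenvectors for one eigenvalue of the pair, and let $C=D_Z^3f(0,u^*)$. If*
$$\operatorname{Re}\frac{\ell^TC(v,v,\bar v)}{\ell^Tv}<0,$$
*then an orbitally asymptotically stable limit cycle bifurcates for small $u-u^*>0$, along a center manifold tangent to the critical plane $\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$.*

**Proposition II.2** (Random matrices). *Let $X_N$ be the $N\times N$ corner of an array of bounded real i.i.d. variables with mean 0 and variance 1.*

*i) [10, Theorem 2.4] If the numbers $\sigma_{ij}\ge0$ are bounded uniformly in $N$ and the matrix $(\sigma_{ij}^2/N)$ is doubly stochastic, then the empirical spectral distribution of $(\sigma_{ij}X_{ij}/\sqrt N)$ converges weakly in probability to the uniform law on the unit disc.*

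*ii) [11] For each integer $k\ge1$, $\limsup_N\|(X_N/\sqrt N)^k\|\le k+1$ almost surely.*

### B. Signed graphs

As in [1], graphs are simple, signed and directed. Their adjacency matrices are exactly the matrices with entries in $\{0,\pm1\}$ and zero diagonal. In particular, they have trace zero. The *degree* of a node is the number of nodes joined to it in either direction.

## III. Belief formation dynamics and regimes

### A. Model statement

Let $A_a$ be the adjacency matrix of the communication graph $\mathcal G_a$ on $N_a$ agents, and $A_o$ that of the belief system graph $\mathcal G_o$ on $N_o$ topics. In the homogeneous unbiased model of [1], the belief of agent $i$ on topic $j$ obeys
$$\dot z_{ij}=-dz_{ij}+uS_1\Big(\alpha z_{ij}+\gamma\sum_k(A_a)_{ik}z_{kj}\Big)+u\sum_{l\ne j}S_2\Big((A_o)_{jl}\Big[\beta z_{il}+\delta\sum_k(A_a)_{ik}z_{kl}\Big]\Big).\tag{1}$$
Here $d>0$ is resistance, $u\ge 0$ is attention and $\alpha\ge0$ is self-appraisal. The saturations are smooth, with $S_r(0)=0$ and $S_r'(0)=1$ for $r=1,2$. The gains $\beta,\gamma,\delta$ weigh personal, social and external dissonance. We take these three gains to be positive throughout.

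By [1, Lemma IV.1], the Jacobian at the origin has eigenvalues $-d+u\xi(\lambda,\mu)$, where
$$\xi(\lambda,\mu)=\alpha+\gamma\lambda+\beta\mu+\delta\lambda\mu,\qquad(\lambda,\mu)\in\sigma(A_a)\times\sigma(A_o).$$
The product $v_a\otimes v_o$ of the corresponding eigenvectors is an eigenvector of the Jacobian. Let $\Lambda$ be the set of *principal pairs*, those that maximize $\operatorname{Re}\xi$. The indecision-breaking bifurcation occurs at $u^*=d/\max\operatorname{Re}\xi$, along the eigenspaces of these pairs.

### B. Regimes

**Definition 1.** A *regime* of $(\mathcal G_a,\mathcal G_o)$ is a value that $\Lambda$ takes on a nonempty open set of positive gains. A set of gains *meets* a regime if $\Lambda$ equals that regime at one of its points.

Outside finitely many planes in gain space, $\Lambda$ is a regime. The two sets singled out in [1] are:

- $\Lambda_1$, the pairs in which $\operatorname{Re}\lambda$ and $\operatorname{Re}\mu$ are both maximal;
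- $\Lambda_2$, the pairs that maximize $\operatorname{Re}(\lambda\mu)$.

Put $b=\beta/\delta$ and $g=\gamma/\delta$, so that
$$\xi=\alpha+\delta\big[(\lambda+b)(\mu+g)-bg\big].\tag{2}$$
Let $P$ and $Q$ be the parts of $\sigma(A_a)$ and $\sigma(A_o)$ in the closed upper half-plane. We always write $p=x+\mathrm iy\in P$ and $q=s+\mathrm iw\in Q$. The principal pairs are the pairs $(p,\bar q)$ and $(\bar p,q)$ for which $(p,q)$ maximizes
$$F(p,q)=\langle p+b,q+g\rangle=(x+b)(s+g)+yw.\tag{3}$$
If the maximizer is unique and $y,w>0$, then $\Lambda=\{(p,\bar q),(\bar p,q)\}$ is a regime. We call it an *interaction regime* and denote it by $[p,q]$.

**Example III.1.** Let $\mathcal G_a$ be a cooperative directed cycle on $4k$ agents, and let $A_o=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $Q=\{\mathrm i\}$, and (3) selects the root of unity closest in angle to $g+\mathrm i$. Varying $\delta$ meets $k+1$ regimes, so eight agents already give a regime besides $\Lambda_1$ and $\Lambda_2$. Here the belief system acts as a coupling phase, much as in [4].

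## IV. Linear bifurcation analysis: upper bounds

We first show that new regimes require non-real eigenvalues in both graphs.

**Lemma IV.1** (Structure of regimes).

*1) All pairs in a regime have the same real parts $(x,s)$, and these determine the regime.*

*2) A principal pair with a real entry belongs to $\Lambda_1\cup\Lambda_2$.*

*3) A regime that is not an interaction regime equals $\Lambda_1$ or $\Lambda_2$. There are at most $\min(2,r)$ such regimes, where $r$ is the total number of real eigenvalues of $A_a$ and $A_o$, counted with multiplicity.*

*4) If $\Lambda$ is an interaction regime, then adding isolated nodes to either graph does not change $\Lambda$.*

In particular, every pitchfork covered by [1, Theorem V.1] lies in one of the two known regimes.

**Theorem IV.2** (Number of regimes). *If $N_a,N_o\ge4$, there are at most $N_aN_o/4$ regimes.*

Call a path of gains *monotone* if, for one of its orientations, both $\beta/\delta$ and $\gamma/\delta$ are nondecreasing. Varying any one gain with the others fixed gives a monotone path.

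**Theorem IV.3** (Monotone selection). *Suppose that $\Lambda$ is a regime with real parts $(x,s)$ at $(b,g)$, and a regime with real parts $(x',s')$ at $(b',g')$. If $b\le b'$ and $g\le g'$, then $x\le x'$ and $s\le s'$. Consequently, if $N_a,N_o\ge2$, a monotone path meets at most $(N_a+N_o)/2$ regimes.*

Thus raising either personal or social dissonance can only move *both* selected eigenvalues to the right. Raising external dissonance can only move both to the left. The statement is in the spirit of monotone comparative statics [12]. Our proof assumes no supermodularity of $F$, and relies instead on the absence of self-loops.

## V. Oscillatory belief formation: graphs that attain the bounds

To attain Theorem IV.2, we construct graphs whose eigenvalues are all simple and non-real, and for which every pair in $P\times Q$ can be selected. We place each spectrum on a circle centered on the negative real axis. Circular spectra are familiar from proportionally damped vibrations; see [13] for the underlying quadratic eigenvalue problem. The task is to obtain one with entries in $\{0,\pm1\}$ without losing or repeating any eigenvalue. We use the Barker sequence $(-1,1,1)$ and standard weighing matrices [14].

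Fix $c=4^k$ with $k\ge2$, and a large integer $m$ coprime to 6. Index the standard basis of $\mathbb R^m$ modulo $m$. Let $E$ be the $m\times m$ matrix with rows
$$E_i=-e_{i-1}+e_i+e_{i+1}\quad(i\ne0),\qquad E_0=e_{-2}+e_0+e_1.$$
The exceptional row serves to remove repeated eigenvalues.

Let $H_4$ be a Hadamard matrix of order 4, and let $C_7$ be the circulant matrix with first row $(-1,1,1,0,1,0,0)$. Both satisfy $MM^T=4I$. Since $m$ is large, we can write $m=4^kl_1+7^kl_2$ with integers $l_1,l_2\ge4$. Define
$$W=(H_4^{\otimes k}\otimes I_{l_1})\oplus(C_7^{\otimes k}\otimes I_{l_2}),$$
$$T=3I-EE^T,\qquad B=EW,\qquad A(m,c)=\begin{pmatrix}T&B\\-B^T&0\end{pmatrix}.\tag{4}$$

**Lemma V.1** (Graphs with spectrum on an arc). *$A(m,c)$ is the adjacency matrix of a strongly connected signed graph with degrees at most $3c+3$. Its eigenvalues are simple and non-real. The $m$ eigenvalues in the upper half-plane have real parts $t/2$, $t\in\sigma(T)$, and lie on the arc*
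$$\Gamma_c=\{x+\mathrm iy:\ (x+c)^2+y^2=c^2+3c,\ |x|\le5/4,\ y>0\}.$$
*Every point of $\Gamma_c$ satisfies*
$$\tfrac25c\le y^2\le\tfrac{11}2c,\qquad y>\tfrac52\ge2|x|,\qquad x+c>y.\tag{5}$$

**Theorem V.2** (Extremal graphs). *Let $N_a,N_o\equiv\pm2\pmod{12}$ be sufficiently large. Take $A_a=A(N_a/2,16)$ and $A_o=A(N_o/2,64)$, so that all degrees are at most 195.*

*1) There are exactly $N_aN_o/4$ regimes. For every $(p,q)\in P\times Q$, the gains*
$$\frac\beta\delta=\frac yw(s+64)-x,\qquad\frac\gamma\delta=\frac wy(x+16)-s\tag{6}$$
*give $\Lambda=[p,q]$. Both ratios lie in $(1,140)$.*

*2) Suppose that $S_1,S_2$ are odd and $S_1'''(0)<0$. There is a constant $\alpha_0>0$, depending only on $S_2'''(0)/S_1'''(0)$, with the following property. For every $(p,q)$, if the gains satisfy (6) and $\alpha\ge\alpha_0\delta$, then the indecision-breaking bifurcation of (1) is a supercritical Hopf bifurcation to a stable limit cycle. The $N_aN_o/4$ critical planes are linearly independent.*

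*3) Some monotone path meets $(N_a+N_o)/2-1$ regimes.*

Two ratios in a fixed bounded box thus choose among stable oscillations whose critical planes span half of the state space. For large sizes in other congruence classes, adding isolated nodes gives at least $(N_a-7)(N_o-7)/4$ regimes, by Lemma IV.1.

The construction also determines when the two-regime description is complete.

**Corollary V.1.** *Fix $\mathcal G_o$. If $\sigma(A_o)$ is real, then for every $\mathcal G_a$ each regime equals $\Lambda_1$ or $\Lambda_2$. Otherwise there are arbitrarily large graphs $\mathcal G_a$, with degrees bounded in terms of $\mathcal G_o$, on which varying $\gamma$ alone, at suitable fixed $\beta$ and $\delta$, meets $N_a/2$ regimes.*

**Example V.1.** Proposition IV.5(1) of [1] asserts that $\Lambda=\Lambda_1$ once a certain positive combination of $\beta$ and $\gamma$ is large enough. This needs a correction. Take the graphs of Theorem V.2 and fix $\beta=\delta$. The proof of part 3 shows that the selected eigenvalue of $A_o$ has the *smallest* real part for every $\gamma>0$. What does hold in general is that $\Lambda\subseteq\Lambda_1$ when $\beta/\delta$ and $\gamma/\delta$ are both large, since the terms $gx+bs$ then decide the maximum in (3).

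## VI. Trading social against personal dissonance

Along a straight line of gains, one might expect a linear bound even without monotonicity. We show that there is none. The construction uses small clusters of eigenvalues that follow parabolas very closely.

Let $\Pi_n$ be the adjacency matrix of the undirected path on $n$ nodes. Its eigenvalues are $2\cos(l\pi/(n+1))$, $1\le l\le n$.

**Lemma VI.1** (Parabolic clusters). *Let $j\in\{1,13\}$, and let $n$ be a large power of 2. Put $\rho=\sqrt n$, $\eta=\rho^{-j}$ and $\varepsilon=\rho^{-j-7}/2$. There is a signed graph on at most $88n$ nodes whose eigenvalues outside the open unit disc are $z(t)$ and $\overline{z(t)}$, $t\in\sigma(\Pi_n)$, where*
$$z(t)=\mathrm i\rho+\varepsilon\big[t-\mathrm i\eta(t^2+t)+O(\eta n^{-4})\big].\tag{7}$$
*The implied constant is absolute.*

**Theorem VI.2** (Many regimes on one line). *There is an absolute constant $c_0>0$ such that, for all sufficiently large $N_a,N_o$, there are signed graphs of these sizes and numbers $\beta_0,\gamma_0>0$ for which the segment*
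$$\delta=1,\qquad\beta/\beta_0+\gamma/\gamma_0=1,\qquad\beta,\gamma>0$$
*meets at least $c_0N_aN_o$ regimes.*

These graphs have growing degree and may have isolated nodes. The theorem concerns the selection of eigenvalues only, and its order is optimal by Theorem IV.2.

In [1], personal dissonance is interpreted as an amplifier of social dissonance. Theorem IV.3 supports this reading, since the two gains push the selected eigenvalues in the same direction. Theorem VI.2 shows that they are nevertheless not substitutes. Reallocating a fixed weighted budget between them can cause quadratically many changes of regime.

## VII. Random communication graphs

Principal pairs outside $\Lambda_1\cup\Lambda_2$ also occur without special design.

**Theorem VII.1** (Typical selection). *Fix $\mathcal G_o$ and positive gains. Let $M$ be the set of eigenvalues of $A_o$ farthest from $-\gamma/\delta$. Choose $\mathcal G_a$ uniformly among all signed graphs on $N_a$ labeled nodes. With probability tending to 1 as $N_a\to\infty$:*

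*1) if $M$ contains no real number, then $\Lambda\cap(\Lambda_1\cup\Lambda_2)=\emptyset$;*

*2) if $M\subset\mathbb R$, then $\Lambda\subseteq\Lambda_1\cup\Lambda_2$.*

**Example VII.1.** Let $\mathcal G_o$ be an all-negative directed cycle of odd length $N_o\ge3$, as in [1, Corollary VI.2]. Its eigenvalues lie on the unit circle, so $M$ consists of the rightmost ones, $e^{\pm\mathrm i\pi/N_o}$. Hence, for any fixed positive gains, almost every large communication graph has all its principal pairs outside $\Lambda_1\cup\Lambda_2$.

## VIII. Discussion and final remarks

The two regimes identified in [1] are the only ones when either graph has real spectrum, and in particular when either graph is undirected. When both graphs have non-real eigenvalues, the number of regimes can reach one quarter of the dimension of the state space. A monotone path of gains meets only linearly many of them. For design purposes, Theorem V.2 shows that a sparse fixed network can hold a large repertoire of oscillations, each chosen by broadcasting the two ratios (6) and raising attention just above its threshold.

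We have not determined the exact maximum for sizes outside our congruence classes, where the bounds differ by $O(N_a+N_o)$. We also do not know the best constant in Theorem VI.2, or whether that theorem holds with bounded degree.

## Appendix

### Proof of Lemma IV.1

Both matrices have trace zero. The average of $\operatorname{Re}[(\lambda+b)(\mu+g)]$ over all pairs, counted with multiplicity, is therefore $bg$. Hence
$$\max F\ge bg>0.\tag{8}$$

1) Linear functions of the gains that agree on an open set are identical. So a regime consists of all pairs with a given triple
$$(x,s,h)=(\operatorname{Re}\lambda,\operatorname{Re}\mu,\operatorname{Re}(\lambda\mu)).$$
By optimality, $h=xs+yw$, where $y$ and $w$ are the largest imaginary parts among eigenvalues with real parts $x$ and $s$, respectively. Thus $(x,s)$ determines the regime. If $yw>0$, it is an interaction regime. If $yw=0$, it consists of all pairs with real parts $(x,s)$, and each has a real entry.

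2) Let $(x,s)$ be the real parts of such a pair. Then $\max F=(x+b)(s+g)$, which is positive by (8). By (3), this value is at least $(x'+b)(s'+g)$ for the real parts $(x',s')$ of any pair.

If both factors are positive, it follows that $x$ and $s$ are maximal. The pair is then in $\Lambda_1$.

If both factors are negative, it follows that $x$ and $s$ are minimal. The pair then minimizes $g\operatorname{Re}\lambda+b\operatorname{Re}\mu$. Since it is principal, it must maximize $\operatorname{Re}(\lambda\mu)$, so it is in $\Lambda_2$.

3) Consider a regime with $yw=0$. In the positive case of part 2, it equals $\Lambda_1$ by part 1. In the negative case it is contained in $\Lambda_2$. Every pair in $\Lambda_2$ has real parts at least $(x,s)$, so it is also principal, and the regime equals $\Lambda_2$.

There are thus at most two such regimes, and each uses a real eigenvalue. That eigenvalue is nonnegative in the first case, because the traces vanish, and negative in the second. This gives the bound $\min(2,r)$.

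4) Adding an isolated agent adds the eigenvalue 0. The number $\operatorname{Re}\xi(0,\mu)$ is the average of $\operatorname{Re}\xi(\lambda,\mu)$ over $\lambda$. In an interaction regime, at most one of the distinct values $\lambda$ is principal with a given $\mu$, and there are at least two such values. So the average is strictly below the maximum. The same argument applies to topics. ∎

### Proof of Theorem IV.2

Write $N_a=2m+r_a$ and $N_o=2n+r_o$, where $r_a,r_o$ count real eigenvalues with multiplicity. By Lemma IV.1, there are at most $mn+\min(2,r_a+r_o)$ regimes. Moreover,
$$\frac{N_aN_o}4-mn=\frac{r_aN_o}4+\frac{mr_o}2=\frac{r_oN_a}4+\frac{nr_a}2\ge\max(r_a,r_o).$$
This proves the bound unless $r_a=r_o=1$. In that case $m\ge2$, and the second expression is at least 2. ∎

### Proof of Theorem IV.3

We may assume that the regimes differ. Let $F,F'$ be the two objectives, with maximizers $(p,q)$ and $(p',q')$. By Lemma IV.1, a pair whose real parts differ from those of a maximizer is strictly suboptimal. Adding $F(p,q)>F(p',q')$ and $F'(p',q')>F'(p,q)$ gives
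$$(g'-g)(x'-x)+(b'-b)(s'-s)>0.$$
Hence $x'>x$ or $s'>s$. By symmetry, it suffices to exclude the case $x'>x$, $s'<s$.

In that case put $l=(w'-w)/(s-s')$. The inequalities $F(p,q)>F(p,q')$ and $F'(p',q')>F'(p',q)$ read $x+b>yl$ and $x'+b'<y'l$. Therefore
$$yl<x+\tilde b<x'+\tilde b<y'l\qquad\text{for }\tilde b\in\{b,b'\}.\tag{9}$$
In particular $(y'-y)l>0$, which leaves two cases.

*Case $l>0$ and $y'>y$.* Put $S=s+g$. If $S\ge0$, then $F(p',q)\ge F(p,q)$, a contradiction. If $S<0$, then (8) and (9) give
$$0<F(p,q)\le y(lS+w).$$
So $lS+w>0$, and (9) gives $F(p',q)\ge y'(lS+w)>F(p,q)$, again a contradiction.

*Case $l<0$ and $y'<y$.* Put $S=s'+g'$. If $S\le0$, then $F'(p,q')\ge F'(p',q')$, a contradiction. If $S>0$, then
$$0<F'(p',q')\le y'(lS+w').$$
So $F'(p,q')\ge y(lS+w')>F'(p',q')$, again a contradiction.

For the count, use the notation of the preceding proof and put $r=r_a+r_o$. If $mn=0$, there are at most two regimes. Otherwise the interaction regimes on a monotone path form a chain in a grid of size at most $m\times n$. The path therefore meets at most
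$$m+n-1+\min(2,r)\le m+n+r/2=(N_a+N_o)/2$$
regimes. ∎

### Proof of Lemma V.1

*Entries of $T$.* Taking inner products of the rows of $E$ shows that $T$ is symmetric with zero diagonal. Up to symmetry, its nonzero entries are
$$T_{i,i+2}=1\quad(i,\,i+2\ne0),\qquad T_{0,2}=1,\qquad T_{0,-2}=T_{0,-3}=-1.$$
Since $m$ is odd, its underlying graph is an $m$-cycle with one chord, which joins $0$ and $-3$. These nodes are at distance $(m-3)/2\ge4$ along the cycle.

Let $h$ be the vector equal to 3 at these two nodes and 2 elsewhere. Then $|T|h\le\frac52h$ entrywise. Hence $\sigma(T)\subset[-\frac52,\frac52]$.

*The spectrum of $T$ is simple.* A multiple eigenvalue would have an eigenvector $f\ne0$ with $f_0=0$. Its restriction to the path $2,4,\dots,2(m-1)$ is an eigenvector of that path. After scaling,
$$f_{2l}=\sin l\theta,\qquad\theta=j\pi/m,\qquad1\le j<m.$$
The equation at node 0 is $f_2-f_{-2}-f_{-3}=0$, that is,
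$$\big(1+(-1)^j\big)\sin\theta=\sin(j\pi/2-3\theta/2).$$

If $j$ is odd, this gives $\cos(3\theta/2)=0$. Then $m$ divides $3j$, which is impossible because $3\nmid m$.

If $j$ is even, it gives $2\sin\theta=\pm\sin(3\theta/2)$. Dividing by $\sin(\theta/2)$, we find that $X=2\cos(\theta/2)$ satisfies $X^2\mp2X-1=0$. So $X$ has an algebraic conjugate of modulus $1+\sqrt2$. But $\theta$ is a rational multiple of $\pi$, so all conjugates of $X$ lie in $[-2,2]$. This is a contradiction.

*The graph.* We have $WW^T=cI$, and each row and column of $W$ has $c$ nonzero entries. Distinct rows of $W$ at cyclic distance at most 3 have disjoint supports, since $l_1,l_2\ge4$. Each row of $E$ is supported in four consecutive positions. Hence $B$ has entries in $\{0,\pm1\}$, with $3c$ nonzero entries in each row. One column of $E$ has four nonzero entries and the others have at most three, so each column of $B$ has at most $3c+1$. This gives the degree bound.

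The matrix $BB^T=c(3I-T)$ is invertible, so $B$ has no zero column. The graph of $T$ is connected, and every edge of $A(m,c)$ is reciprocated. Thus the graph is strongly connected.

*The spectrum.* A Schur complement gives
$$\det(\lambda I-A(m,c))=\prod_{t\in\sigma(T)}\big(\lambda^2-t\lambda+c(3-t)\big).$$
The roots of a factor are $x\pm\mathrm iy$, with $x=t/2$ and $y^2=c(3-2x)-x^2$. This is the equation of $\Gamma_c$. For $|x|\le5/4$ and $c\ge16$,
$$\tfrac25c\le\tfrac12c-\tfrac{25}{16}\le y^2\le\tfrac{11}2c<(c-\tfrac54)^2.$$
This proves (5). The roots are non-real, and they are distinct because the values $t$ are distinct. ∎

### Proof of Theorem V.2

We first show that, for all $p\in P$ and $q\in Q$,
$$(q+64)/(p+16)\notin\mathbb R.\tag{10}$$
Suppose that this ratio is a real number $\kappa$. Comparing moduli gives
$$\kappa^2=\frac{64\cdot67}{16\cdot19},$$
which is not a rational square. So $-\kappa$ is an algebraic conjugate of $\kappa$.

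Comparing real parts gives $\kappa=(t'+128)/(t+32)$, where $t,t'$ are eigenvalues of the two integer matrices $T$. All conjugates of $t,t'$ lie in $[-\frac52,\frac52]$. Hence $\kappa$ and all its conjugates are positive, a contradiction.

1) By (5), the two expressions in (6) exceed $y/2>1$ and $w/2>1$, respectively. The bounds $2.5<y<9.4$ and $5<w<18.8$ show that both are below 140. These estimates hold at all points of the two arcs.

Fix $(p,q)$ and put $\kappa=w/y$. The choice (6) says that
$$p+b=(q+64)/\kappa,\qquad q+g=\kappa(p+16).\tag{11}$$
Let $(p+\Delta_p,q+\Delta_q)$ be another point of $P\times Q$. Since the spectra lie on circles,
$$\langle\Delta_p,p+16\rangle=-\tfrac12|\Delta_p|^2,\qquad\langle\Delta_q,q+64\rangle=-\tfrac12|\Delta_q|^2.\tag{12}$$
Expanding (3) with (11) and (12) gives
$$F(p+\Delta_p,q+\Delta_q)-F(p,q)=-\frac\kappa2|\Delta_p|^2-\frac1{2\kappa}|\Delta_q|^2+\langle\Delta_p,\Delta_q\rangle=-\frac{|\kappa\Delta_p-\Delta_q|^2}{2\kappa}.$$
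So $(p,q)$ is a maximizer.

A tie would require $\Delta_q=\kappa\Delta_p\ne0$. Then (12) gives
$$\langle\Delta_p,\ q+64-\kappa(p+16)\rangle=0.$$
The second argument is real by the choice of $\kappa$, and nonzero by (10). Hence $\operatorname{Re}\Delta_p=0$, which is impossible for distinct points of an upper semicircle.

Thus $\Lambda=[p,q]$. This gives $N_aN_o/4$ regimes, and Theorem IV.2 allows no more.

2) Take $(\lambda,\mu)=(p,\bar q)$. By (2), (10) and (11),
$$\operatorname{Im}\xi=\delta\operatorname{Im}\big[(q+64)(\bar p+16)\big]\ne0.$$
Both adjacency matrices have simple spectrum, and there are exactly two principal pairs. So at $u^*$ the Jacobian has one simple imaginary pair, and its other eigenvalues are stable. The crossing speed is $\operatorname{Re}\xi\ge\alpha>0$, by (8).

Since $S_2$ is odd and $A_o$ has entries in $\{0,\pm1\}$, the model can be written as
$$\dot Z=-dZ+uS_1\big(((\alpha I+\gamma A_a)\otimes I)Z\big)+u(I\otimes A_o)S_2\big(((\beta I+\delta A_a)\otimes I)Z\big),$$
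with the saturations applied entrywise. Put $a_1=\alpha+\gamma\lambda$ and $a_2=\beta+\delta\lambda$. For each graph, use the right and left eigenvectors of its selected eigenvalue to define
$$\nu=\frac{\ell^T(v\odot v\odot\bar v)}{\ell^Tv}.$$
Evaluated on $v_a\otimes v_o$ and $\ell_a\otimes\ell_o$, the quantity in Proposition II.1 is
$$u^*\operatorname{Re}\Big[\big(S_1'''(0)a_1|a_1|^2+S_2'''(0)\mu a_2|a_2|^2\big)\nu_a\nu_o\Big].\tag{13}$$
The expression in [1, Theorem VI.1] has an additional factor $|\mu|^2$ in the second term. The argument below is unaffected by that factor.

To bound $\nu$, let $\lambda=|\lambda|e^{\mathrm i\psi}$ be an eigenvalue of (4). Let $f$ be a real unit eigenvector of $T$ for $t=2\operatorname{Re}\lambda$. Since $BB^Tf=|\lambda|^2f$, the vector $\tilde f=B^Tf/|\lambda|$ is also a real unit vector. Substitution shows that
$$v=(f,-e^{-\mathrm i\psi}\tilde f),\qquad\ell=(f,e^{-\mathrm i\psi}\tilde f)$$
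are right and left eigenvectors. With $U=\sum_jf_j^4$ and $V=\sum_j\tilde f_j^4$,
$$\nu=\frac{U-e^{-2\mathrm i\psi}V}{1-e^{-2\mathrm i\psi}}=\frac{U+V}2-\mathrm i\,\frac{U-V}2\cot\psi.$$
By (5), $|\cot\psi|<1/2$. Hence $|\arg\nu|<\pi/6$ for each graph, and $|\arg(\nu_a\nu_o)|<\pi/3$.

The numbers $|\lambda|,|\mu|,b,g$ are bounded by absolute constants. So the first factor inside the brackets in (13), divided by $S_1'''(0)\alpha^3$, tends to 1 as $\alpha/\delta\to\infty$. The convergence is uniform over all sizes and all $(p,q)$. Choose $\alpha_0$ so that this quotient is within $1/2$ of 1 whenever $\alpha\ge\alpha_0\delta$. Its argument is then at most $\pi/6$ in absolute value, so (13) is negative and Proposition II.1 applies.

The vectors $v_a\otimes v_o$ form a basis of $\mathbb C^{N_aN_o}$, and distinct regimes use disjoint conjugate pairs of them. The critical planes are therefore independent.

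3) First fix $b=1$. Along the arc $\Gamma_{64}$,
$$\frac{dF}{ds}=x+1-\frac{y(s+64)}w<x+1-y<0.$$
So for every $g>0$, a maximizer uses the leftmost point $q_1$ of $Q$. Given $p\in P$, choose $g$ by (6) with $q=q_1$. Then $q_1+g$ is a positive multiple of the outer normal $p+16$ to $\Gamma_{16}$ at $p$. Hence $(p,q_1)$ is the unique maximizer. Raising $g$ from 1 to 140 thus meets $[p,q_1]$ for every $p\in P$.

Now fix $g=140$. Along $\Gamma_{16}$,
$$\frac{dF}{dx}=s+140-\frac{w(x+16)}y>0.$$
So a maximizer uses the rightmost point $p_*$ of $P$. By the same argument with outer normals, raising $b$ from 1 to 140 meets $[p_*,q]$ for every $q\in Q$.

The two segments form a monotone path that meets $(N_a+N_o)/2-1$ regimes. ∎

### Proof of Corollary V.1

The first statement follows from Lemma IV.1.

For the second, let $q_*=s_*+\mathrm iw_*$ be the rightmost of the points of $Q$ with greatest imaginary part. Then $w_*>0$. There is $\tau_0>0$ such that $q_*$ uniquely maximizes $\tau s+w$ on $Q$ whenever $0<\tau<\tau_0$.

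Take $A_a=A(m,c)$ and $b=2$. By (5), if $c$ is large in terms of $\mathcal G_o$, then every $p\in P$ satisfies
$$0<\frac{x+2}y<\tau_0,\qquad g_p:=\frac{w_*(x+c)}y-s_*>0.$$
The first condition forces every maximizer of (3) to use $q_*$. At $g=g_p$, the vector $q_*+g$ is an outer normal to $\Gamma_c$ at $p$. Hence $\Lambda=[p,q_*]$, and varying $g$ meets $m=N_a/2$ regimes. ∎

### Proof of Lemma VI.1

Put $k=j+6$. Start with a central layer of $n$ nodes. Given $n\times n$ matrices $M_1,\dots,M_r$ with entries in $\{0,\pm1\}$ and $r\ge2$, attach $r-1$ new layers of $n$ nodes in a directed loop through the central layer. Use these matrices as the successive adjacency blocks. After the new layers are eliminated, the eigenvalue equation for $z\ne0$ becomes
$$\det\Big(I-\sum_{\text{loops}}z^{-r}M_1\cdots M_r\Big)=0.$$

Attach four loops, using identity blocks as padding:

- one of length 2 with blocks $H,-H^T$, where $H$ is a Hadamard matrix of order $n$;
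- one of length $k+2$ with product $\Pi_n$;
- two of length $k+j+2$ with products $\Pi_n\Pi_n$ and $\Pi_n$.

The graph has $(3k+2j+5)n\le88n$ nodes. Its nonzero eigenvalues are the solutions of
$$z^2+n=tz^{-k}+(t^2+t)z^{-k-j},\qquad t\in\sigma(\Pi_n).$$
Multiply by $z^{k+j}$ and compare with $z^{k+j}(z^2+n)$. For large $n$, Rouché's theorem places $k+j$ roots in $|z|<1$ and one root in each disc $|z\mp\mathrm i\rho|<1$.

The root near $\mathrm i\rho$ satisfies $z-\mathrm i\rho=R(z)$, where
$$R(z)=\frac{tz^{-k}+(t^2+t)z^{-k-j}}{z+\mathrm i\rho}.$$
On that disc, $R=O(\varepsilon)$ and $R'=O(\varepsilon/\rho)$. Therefore
$$z-\mathrm i\rho=R(\mathrm i\rho)+O(\varepsilon^2/\rho).$$
Since $k\equiv3$ and $k+j\equiv0\pmod4$, we have $R(\mathrm i\rho)=\varepsilon[t-\mathrm i\eta(t^2+t)]$. Finally $\varepsilon/\rho=\eta n^{-4}/2$, which gives (7). ∎

### Proof of Theorem VI.2

The objective (3) is symmetric under exchanging the graphs together with $\beta$ and $\gamma$. So assume $N_a\le N_o$. Let $m\le n$ be the largest powers of 2 not exceeding $N_a/88$ and $N_o/88$.

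Apply Lemma VI.1 with size $m$ and $j=1$ for the agents, and with size $n$ and $j=13$ for the topics. Add isolated nodes to reach the required sizes. The parameters are
$$(\rho_a,\eta_a,\varepsilon_a)=\big(m^{1/2},\,m^{-1/2},\,\tfrac12m^{-4}\big),\qquad(\rho_o,\eta_o,\varepsilon_o)=\big(n^{1/2},\,n^{-13/2},\,\tfrac12n^{-10}\big).$$
Set $\beta_0=\varepsilon_a/2$ and $\gamma_0=\rho_o/\rho_a\ge1$. The segment is then
$$b=\varepsilon_a\theta,\qquad g=\gamma_0(1-2\theta),\qquad0<\theta<\tfrac12.$$
On this segment, $F=O(\rho_o)$ if either eigenvalue lies in the unit disc. Otherwise $F=\rho_a\rho_o+O(\rho_o)$. So for large $m$, every maximizer has the form $(z_a(t),z_o(t'))$.

Fix
$$t_0\in\sigma(\Pi_m)\cap[-\tfrac25,-\tfrac1{10}],\qquad t_0'\in\sigma(\Pi_n)\cap[-1,1].$$
There are $\Omega(mn)$ choices. The points $t_0$ and $t_0'$ are at distances $\Omega(1/m)$ and $\Omega(1/n)$ from the other eigenvalues of their paths. Write $p_0=z_a(t_0)=x_0+\mathrm iy_0$ and $q_0=z_o(t_0')$. By (7), distinct choices give distinct pairs $(p_0,q_0)$.

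Choose
$$b=-x_0+y_0\eta_o(2t_0'+1).$$
Since $\rho_a\eta_o/\varepsilon_a\le2m^{-2}$, this corresponds to $\theta=-t_0+O(m^{-2})$, which lies in $(0,\frac12)$. Take the corresponding $g$, and split the objective as
$$F=bg+[gx+\rho_oy]+[(x+b)s+y(w-\rho_o)].$$
The last bracket is $O(\varepsilon_a\varepsilon_o+\rho_a\varepsilon_o\eta_o)=O(\varepsilon_am^{-4})$. Substituting (7) in the first bracket gives, uniformly in $t$ and $t'$,
$$F=bg+\rho_a\rho_o+\gamma_0\varepsilon_a\big[\theta^2-(t+\theta)^2+O(m^{-4})\big].$$
The square $(t+\theta)^2$ is $O(m^{-4})$ at $t=t_0$ and $\Omega(m^{-2})$ at every other $t$. Hence every maximizer uses $p_0$.

With $p_0$ fixed, the part of $F$ that depends on $q$ is
$$(x_0+b)s+y_0w=y_0\rho_o+y_0\varepsilon_o\eta_o\big[(t_0')^2-(t'-t_0')^2+O(n^{-4})\big].$$
It has its unique maximum at $t'=t_0'$. So $\Lambda=[p_0,q_0]$, and the segment meets $\Omega(mn)=\Omega(N_aN_o)$ regimes. ∎

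### Proof of Theorem VII.1

Write $N=N_a$ and $r_N=\sqrt{2(N-1)/3}$. The off-diagonal entries of $A_a$ are independent and uniform on $\{0,\pm1\}$. Thus $Y_N=A_a/r_N$ has the form in Proposition II.2(i), with $\sigma_{ii}=0$ and $\sigma_{ij}^2=N/(N-1)$ otherwise. It therefore obeys the circular law.

By Proposition II.2(ii) with $k=1$ and boundedness of the entries, $\|Y_N-X_N/\sqrt N\|\to0$ almost surely. Hence $\limsup\|Y_N^k\|\le k+1$ for every $k$. It follows that the spectral radius of $Y_N$ has upper limit at most 1.

These two facts imply that, for each fixed $\omega\in\mathbb C$,
$$r_N^{-1}\max_{\lambda\in\sigma(A_a)}\operatorname{Re}(\omega\lambda)\to|\omega|$$
in probability. If $\omega\ne0$, they also imply that all maximizers satisfy
$$\lambda/r_N\to\bar\omega/|\omega|\tag{14}$$
in probability.

Principal pairs maximize $\operatorname{Re}((\mu+g)\lambda)+b\operatorname{Re}\mu$, and $\mu$ ranges over a fixed finite set. So with probability tending to 1, every principal pair has $\mu\in M$. Part 2 now follows from Lemma IV.1(2).

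For part 1, the eigenvalue $\lambda$ of a principal pair maximizes $\operatorname{Re}(\omega\lambda)$ for $\omega=\mu+g$. If the pair were in $\Lambda_1$, it would also do so for $\omega=1$. If it were in $\Lambda_2$, it would also do so for $\omega=\mu$. Since $\mu$ is non-real and $g>0$, the number $\mu+g$ is not a positive multiple of $1$ or of $\mu$. By (14), both possibilities have probability tending to 0. ∎
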